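# The Exact Power of Symmetric Pavlovian Population Protocols on Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population protocol is *Pavlovian* if its agents play a single symmetric two-player game with the win-stay, lose-shift behavior, any best response being allowed in case of a tie. Bournez, Chalopin, Cohen and Koegler introduced these protocols and asked what they compute.

We answer this question for two input symbols. A predicate is computed by a Pavlovian protocol if and only if it is monadic, or it is semilinear and flat. *Monadic* means a Boolean combination of thresholds and congruences on single counts. *Flat* means that, for each symbol, the predicate is constant on the populations of even size that contain only this symbol. For example, $[x-y\ge c]$ is computable exactly when $-1\le c\le 2$, and the class is not closed under conjunction.

Over any alphabet with at least two symbols, we prove that every semilinear predicate is computed by a symmetric game on all inputs in which every symbol occurs. The constructions use ties between best responses. The impossibility results hold with or without ties.

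## 1 Introduction

In the population protocols of Angluin et al. [1], anonymous finite-state agents meet in pairs and must eventually agree on a property of their inputs. The computable properties are exactly the semilinear predicates [1, 2].

Bournez, Chalopin, Cohen and Koegler [4, 5] asked how much of this power is left when the agents are players of a game. A state is then a strategy in a symmetric game. An agent keeps its strategy if its payoff reaches a threshold, and otherwise shifts to a best response among its other strategies. They found games for OR, AND, $[x\ge2]$ and majority. Counting further, computing parity and combining two protocols all resisted, and symmetric games have since been regarded as a weak model [5, 6].

The purpose of this article is to determine their power. Write an input over two symbols as a pair of counts $(x,y)$. We prove that a predicate $\varphi$ is computed by a symmetric game if and only if one of the following holds:

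1. $\varphi$ is a Boolean combination of thresholds and congruences on $x$ alone and on $y$ alone;
2. $\varphi$ is semilinear, $\varphi(2,0)=\varphi(4,0)=\cdots$, and $\varphi(0,2)=\varphi(0,4)=\cdots$.

By the second case, one game can evaluate any Presburger formula in $x$ and $y$, except possibly on unanimous populations of even size. On the other hand, a game that distinguishes two such populations of the same symbol can no longer compare $x$ with $y$.

Sections 2 and 3 recall the model. Section 4 simulates arbitrary protocols by games. It proves that the second condition is sufficient and that, over larger alphabets, every semilinear predicate can be computed on the inputs containing every symbol. Section 5 treats the first condition. Section 6 proves an impossibility theorem for arbitrary alphabets, and Section 7 derives the characterization.

We use the definition of [5], under which any best response may be chosen, and our constructions use this freedom. We do not characterize games with unique best responses, nor the exact class for three or more symbols.

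**Related work.** Paper [4] asks for a characterization and, as first steps, about parity, the predicates $[x\ge k]$, and closure under conjunction. Section 7 settles all of these for two symbols.

Paper [5] states that $[x\ge3]$ is not computable. Its proof omits one case: an agent that already plays the best response and still loses moves to a second-best response, which may lie outside the set of states considered there. The statement is true when the threshold can be reached against every strategy, and false in general (Lemma 6 and Theorem 4). Our Lemma 6 builds on that proof. The abstract of the journal version [7], the only part of it consulted here, claims basic protocols but no characterization.

Bournez, Chalopin, Cohen, Koegler and Rabie [6] obtain all semilinear predicates when agents play several *asymmetric* games in parallel. They name counting to 5 and parity as apparently out of reach for symmetric games. Our column-by-column description of a game adapts their Proposition 1.

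We also borrow the two kinds of leaders from the leader election of [5], the idea of counting with a tower of levels from [3], and the truncation of stable configurations from [2, 3]. For the Pavlov behavior in the prisoner's dilemma, see [8, 9].

## 2 Population Protocols

A protocol consists of a finite set $Q$ of states, an input alphabet $\Sigma$, maps $\iota:\Sigma\to Q$ and $\omega:Q\to\{0,1\}$, and transitions $pq\to p'q'$. An *input* is a multiset $x\in\mathbb N^\Sigma$ of size at least 2. A *configuration* is a multiset of states, and the initial one is $\iota(x)$. We write multisets additively and denote reachability by $\to^*$.

An execution is *fair* if every successor of a configuration that occurs infinitely often also occurs infinitely often. The protocol *computes $\varphi$ on $x$* if, in every fair execution from $\iota(x)$, all outputs are eventually equal to $\varphi(x)$. It *computes* $\varphi$ if it does so on every input.

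A configuration is *$o$-stable* if all agents have output $o$ in every configuration reachable from it. Only finitely many configurations are reachable from $\iota(x)$. Hence the protocol computes $\varphi$ on $x$ if and only if each of them can reach a $\varphi(x)$-stable configuration. We always use this criterion.

**Theorem 1** ([1, 2]). *A predicate is computed by a population protocol if and only if it is semilinear, that is, definable in Presburger arithmetic.*

**Definition 1.** A predicate $\varphi$ is

- *flat* if $\varphi(2\sigma)=\varphi(4\sigma)=\varphi(6\sigma)=\cdots$ for each $\sigma\in\Sigma$;
- *monadic* if there are $T,m\ge1$ such that $\varphi(x+m\sigma)=\varphi(x)$ whenever $x(\sigma)\ge T$;
- *ultimately periodic* if there are $T,m\ge1$ such that $\varphi(x+m\sigma)=\varphi(x)$ for all $\sigma$ whenever *all* coordinates of $x$ are at least $T$.

The monadic predicates are the Boolean combinations of predicates $[x(\sigma)\ge k]$ and $[x(\sigma)\equiv r \bmod m]$.

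## 3 From Games to Pavlovian Protocols

Let $M$ be the matrix of a symmetric game with strategy set $Q$, and let the threshold be 0. We say that $q$ *beats* $p$ if $M_{p,q}<0$. Two states may beat each other, and a state may beat itself. Let $BR(q)$ be the set of states $p$ that maximize $M_{p,q}$.

**Definition 2** ([5]). In the protocol associated with $M$, an agent in state $p$ that meets an agent in state $q$ keeps its state if $q$ does not beat $p$. Otherwise it moves to any state that maximizes $M_{\cdot,q}$ among the states other than $p$. The two agents update simultaneously and independently. Such a protocol is called *Pavlovian*.

Call $q$ *harsh* if it beats every state, and *mild* otherwise. A game is *mild* if all its states are.

- A mild state $q$ beats no element of $BR(q)$. It sends each state that it beats to an arbitrary element of $BR(q)$.
- A harsh state $q$ sends $p$ to an arbitrary element of $BR(q)\setminus\{p\}$, unless $BR(q)=\{p\}$. In that case it sends $p$ to an arbitrary element of the set $BR'(q)$ of second-best responses.

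The columns of $M$ are independent, so any such data come from a game. In a mild column, put $1$ on $BR(q)$, $-1$ on the beaten states, and $0$ elsewhere. In a harsh column, put $-1$ on $BR(q)$, $-2$ on $BR'(q)$, and $-3$ elsewhere. We specify games in this way. If $q$ beats nobody and $BR(q)$ is not given, we take $BR(q)=\{q\}$.

If $q$ beats $p$ and $p$ does not beat $q$, we say that $q$ *converts* $p$. If they beat each other and no second-best response is used, the result is a pair $p'q'$ with $p'\in BR(p)$ and $q'\in BR(q)$. Since agents are anonymous, we then say that $p$ *advances* to $p'$ and $q$ to $q'$, and we track agents accordingly.

## 4 Pavlovian Protocols for Semilinear Predicates

All states in this section are mild. Each state has a *label* in $\mathbb Q^\Sigma$, and $\iota(\sigma)$ has label $\sigma$. Every transition will preserve the sum of the labels, so this sum always equals the input.

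### 4.1 Simulating an Arbitrary Protocol

The difficulty with games is that a state sends everyone it beats to the same set of states. We therefore use one state for each rewriting instruction. Two agents choose instructions freely, and a leader resets them. We call this device an *engine*.

Fix a semilinear predicate $\varphi$, a finite set $\Lambda$ of labels, and $\theta\in\Lambda$. For a multiset $W$ over $\Lambda$, let $\psi(W)=1$ if $3\theta+\sum W$ is an input satisfying $\varphi$, and $\psi(W)=0$ otherwise. This predicate is semilinear, so an ordinary protocol $P$ computes it. We may assume that $P$ is also correct on a single agent. To ensure this, use fresh copies of the initial states, with suitable outputs, that are left at the first interaction.

The engine has three kinds of states.

- *Leaders* $L(i,o)$ have label $\theta$, a type $i\in\{0,1\}$, and $o\in\{0,1,\mathrm{new}\}$. Their output is $o$. The output for $o=\mathrm{new}$ may be prescribed freely.
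- *Pool states* $(r,o)$ have label $\theta$ and output $o\in\{0,1\}$. Here $r$ is idle, ready, $u$, $u'$, $\mathrm{set}_0$, $\mathrm{set}_1$, or a *task*.
- *Workers* $(\lambda,p)$, where $\lambda\in\Lambda$ and $p$ is a state of $P$, have label $\lambda$ and output $\omega_P(p)$. A worker may also carry one *mark*. This is either show, or a pair $(t,i)$ where $t$ is a transition $p_1p_2\to p_1'p_2'$ of $P$ and $p=p_i$.

Some states outside the engine, with labels in $\Lambda$, are declared *foreign*. The tasks are $\mathrm{ask}_0$, $\mathrm{ask}_1$, split, and the following instructions $[\alpha\to\beta]$:

- from an unmarked worker to any of its marked versions, and back;
- from $L(i,o)$ to $L(1-i,o)$, and from $L(i,\mathrm{new})$ to $L(i,\psi(\emptyset))$;
- from a foreign state of label $\lambda\neq\theta$ to $(\lambda,\iota_P(\lambda))$.

| State | Best responses | Beats |
|---|---|---|
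| leader of type $i$ and output $o$ | $(\mathrm{idle},o)$ | all other pool states; foreign states of label $\theta$; if $i=0$, leaders of type 1 |
| $(\mathrm{idle},o)$ | $(\mathrm{ready},o)$ | idle states |
| $(\mathrm{ready},o)$ | $(r,o)$ for all tasks $r$ | ready states |
| $([\alpha\to\beta],o)$ | $\beta$ | $\alpha$ |
| $(\mathrm{ask}_j,o)$ | $(\mathrm{set}_j,o)$ | workers of output $j$ marked show |
| $(\mathrm{set}_j,o)$ | $L(0,j)$ | all other leaders |
| $(\mathrm{split},o)$ | $(u,o),(u',o)$ | idle states |
| $(u,o)$ | $(\theta,\iota_P(\theta))$ | $(u',0),(u',1)$ |
| $(u',o)$ | $(\theta,\iota_P(\theta))$ | nobody |
| $(\lambda,p)$ marked show | $(\lambda,p)$ | the states $\mathrm{ask}_j$ with $j=\omega_P(p)$ |
| $(\lambda,p_i)$ marked $(t,i)$ | $(\lambda,p_i')$ | workers marked $(t,3-i)$ |
| unmarked worker | may be prescribed freely | nobody |

All these interactions preserve the multiset of labels. A configuration is *running* if it contains a leader and at least two pool agents.

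**Lemma 1.** *Fix an input $x$ whose initial states are foreign. Suppose that in executions from $\iota(x)$:*

- *every state belongs to the engine or is foreign;*
- *transitions not given by the table preserve the sum of the labels, and affect the engine only by creating leaders $L(i,\mathrm{new})$ or by advancing idle agents to ready.*

*Then successors of reachable running configurations are running, and every reachable running configuration can reach a $\varphi(x)$-stable one.*

*Proof.* The number of leaders decreases only when one leader converts another, so it never drops to zero.

A nonempty pool always contains an agent outside $u,u'$. Indeed, agents enter the pool as idle, leave it only from $u'$, and become $u$ or $u'$ only through an agent that stays in split. An agent leaves the pool only when an agent in $u$ converts it. At least two pool agents then remain. This proves the first claim.

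In a running configuration, a leader can make all pool agents idle, possibly changing its own state in doing so. We can then give one agent any task: advance two idle agents to ready, then to that task and to $\mathrm{ask}_0$, and reset the second. So every instruction can be executed at will.

Give one leader type 0 and the others type 1, and let the first convert the others. Turn every foreign agent into a pool agent or a worker. While the pool has at least three agents, use split to create $u$ and $u'$, and let $u$ turn $u'$ into a worker. We are left with one leader, two pool agents, and workers whose labels form a multiset $W$ with $3\theta+\sum W=x$. Thus $\psi(W)=\varphi(x)$. No further worker can ever be created.

Suppose $W\ne\emptyset$. Workers are created in initial states of $P$, are never removed, and change their $P$-state only by transitions of $P$. Their $P$-states therefore form a configuration reachable from $\iota_P(W)$. Using marks, drive it to a $j$-stable configuration of $P$, where $j=\varphi(x)$. Use $\mathrm{ask}_j$ and $\mathrm{set}_j$ to give the leader $o=j$, and reset both pool agents to $(\mathrm{idle},j)$. Now $\mathrm{set}_{1-j}$ can never be produced, so the configuration is $j$-stable.

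If $W=\emptyset$, there has never been a worker, and hence never a state $\mathrm{set}_j$. The leader has $o=\mathrm{new}$ or $o=\psi(\emptyset)$. Rewrite it to the latter and reset the pool. ∎

**Remark 1.** Before an execution becomes running, the pool has never had two agents. So no task has appeared, and each leader still has the type it was created with.

It remains to start an engine, although the input contains no leader.

### 4.2 Three or More Symbols

**Theorem 2.** *Let $|\Sigma|\ge3$, and fix three distinct symbols. For every semilinear predicate $\varphi$, some mild game computes $\varphi$ on all inputs that contain these three symbols.*

*Proof.* Call the symbols $\alpha,\beta,\gamma$, and take an engine with $\theta=(\alpha+\beta+\gamma)/3$. The foreign states are the input symbols, a state $z$ of label $\theta$, and a state $w$ of label $\alpha+\beta-\theta$. Put
$$BR(\alpha)=BR(\gamma)=\{z\},\qquad BR(\beta)=\{w\},\qquad BR(w)=\{L(0,\mathrm{new})\}.$$
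Let $\alpha,\beta$ beat each other, and let $w,\gamma$ beat each other. This adds the transitions $\alpha\beta\to zw$ and $w\gamma\to L(0,\mathrm{new})\,z$, which preserve the sum of the labels.

As long as there is no leader, these transitions can create one. By the time a leader exists, two agents $z$ have been created. Until the execution is running, each of them is still in state $z$ or is in the pool. A running configuration is therefore always reachable, and Lemma 1 applies. ∎

### 4.3 Two Symbols

**Theorem 3.** *Every flat semilinear predicate over two symbols is computed by a mild game.*

Let $\Sigma=\{\sigma_0,\sigma_1\}$, with counts $x_0,x_1$. We write the label $(1-\lambda)\sigma_0+\lambda\sigma_1$ as the number $\lambda$.

We use three engines. For $a\in\{0,1\}$, the engine $E^a$ has $\theta=a$ and $\Lambda=\{0,1\}$, and serves the inputs with $x_{1-a}\le1$. The engine $E^*$ has $\theta=\frac23$ and $\Lambda=\{0,\frac13,\frac23,1,\frac43\}$, and serves the inputs with $x_0,x_1\ge2$.

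**Starting $E^0$ and $E^1$.** For each label $a\in\{0,1\}$ there are nine *boot states* $s,b,c,e_0,e_1,g_0,g_1,h_0,h_1$. We show the label as a superscript when needed, and put $\iota(\sigma_a)=s^a$. The foreign states of $E^0$ and $E^1$ are the boot states. Best responses are given by
$$s\mapsto b\mapsto c\mapsto\{e_0,e_1\},\qquad e_i\mapsto g_i\mapsto h_i\mapsto L(i,\mathrm{new})\text{ of }E^a.$$
The first three rules below concern states of the same label.

- **(B1)** Each of $s,b,c$ beats itself, and $e_0,e_1$ beat each other.
- **(B2)** $s$ beats $c,e_0,e_1$, and $b$ beats $e_0,e_1$.
- **(B3)** $g_i$ beats $s,b,c,e_0,e_1,h_{1-i}$, and $h_i$ beats $g_i$.
- **(B4)** $s^{1-a}$ beats, and is beaten by, $e_0^a$, $e_1^a$, $g_1^a$ and the idle states of $E^a$.

The outputs are as follows. Those of $h_0,h_1$ are irrelevant.

| State | $s^a$ | $b^a$ | $c^a,e_i^a,g_i^a$ | new leaders of $E^a$ |
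|---|---|---|---|---|
| Output | $\varphi(\sigma_0+\sigma_1)$ | $\varphi(\sigma_a+2\sigma_{1-a})$ | $\varphi(2\sigma_a)$ | $\varphi(2\sigma_a+\sigma_{1-a})$ |

**Detecting that both counts are at least 2.** The boot states and the states of $E^0,E^1$ are called *old*. A *guest* is a worker of $E^a$, marked or not, whose label is $1-a$. A *witness* of label $a$ is a state of label $a$ that either belongs to $E^a$ or is a boot state other than $s,b$. A witness is *outward* if its best response is a guest. The best responses of any other witness have the same label as the witness.

In $E^0$ and $E^1$, the best response to an unmarked worker of label $\lambda$ is a new state $k^\lambda$ of label $\lambda$. We add two rules.

- **(C1)** A guest beats every old state of its own label, except its own best response.
- **(C2)** If $p,r$ are witnesses of different labels, then $p$ beats $r$ when $p$ is outward or $r$ is not.

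Under (C2), two witnesses beat each other unless exactly one is outward, and then that one converts the other. All interactions between old states therefore preserve the multiset of labels.

**Starting $E^*$.** The remaining states are listed below. Every state outside $E^*$ is foreign to $E^*$.

| State | Label | Best responses | Beats |
|---|---|---|---|
| $k^1$ | 1 | $k^0$ | old states of label 0 |
| $k^0$ | 0 | $t$ | old states of label 1, and $k^1,n,n'$ |
| $t$ | 1 | $n,n'$ | $t$ |
| $n$ | 1 | $f$ | $n'$ |
| $n'$ | 1 | $f'$ | $n$ |
| $f$ | 1 | $v$ | $k^0,w$ |
| $f'$ | 1 | $w$ | $v$ |
| $v$ | 0 | $z$ | $f',w'$ |
| $w$ | 1/3 | $w'$ | $f$ |
| $w'$ | 4/3 | $L^*=L(0,\mathrm{new})$ of $E^*$ | $v$ |
| $z$ | 2/3 | $z$ | nobody |

Apart from the conversions by $k^0,k^1$ and the advance of two agents $t$, this table gives
$$nn'\to ff',\qquad fk^0\to fv,\qquad f'v\to wz,\qquad wf\to w'v,\qquad w'v\to L^*z. \tag{1}$$
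All these transitions preserve the sum of the labels. No state beats one of its best responses, so we have defined a mild game. Theorem 3 follows from the next two lemmas.

**Lemma 2.** *The game computes $\varphi$ on the inputs with $\min(x_0,x_1)\le1$.*

*Proof.* The rules for old states are symmetric in the two labels, so assume $x_1\le1$. By induction on the execution, an agent of label 1 is always $s^1$, $b^1$ or a guest, and no state of $E^1$ appears. Rules (C1) and (C2) never apply, and only boot states and states of $E^0$ occur. So Lemma 1 applies to $E^0$.

On input $(1,1)$ nothing happens. On input $(2,0)$ the agents advance together and stop in $e_ie_i$ or $g_0g_1$. Both outputs are correct.

On input $(2,1)$, the two agents of label 0 advance together to states $e_i$, and possibly on to $g_0g_1$. One of them then advances together with $s^1$, which becomes $b^1$. Some $g_i$ is now present, and it converts the other agent of label 0 to $h_i$. Then $h_i$ converts $g_i$ to a leader, which converts $h_i$ to idle. The final configuration consists of a new leader, an idle agent and $b^1$, all with the correct output.

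Now let $x_0\ge3$, and take a reachable configuration that is not running. We show that it can reach either a running configuration or a terminal one with the correct output.

*Suppose no $g_i$ has been created yet.* The agents of label 0 are in $s,b,c,e_0,e_1$, the number of agents $s$ has the parity of $x_0$, and an agent of label 1 is still $s^1$. Two agents sharing one of the states $s,b,c$ can advance to $e_0e_1$ and then to $g_0g_1$. A single $s$ can create such a pair by converting the other agents to $b$. If there is no $s$, a single $b$ can do so by converting the others to $c$.

In the remaining case there is no $s$, no $b$, and at most one $c$. Then $x_0$ is even and some $e_i$ is present. If $e_{1-i}$ or $s^1$ is present, we create $g_i$. Otherwise $x_1=0$ and the configuration is terminal. Its output $\varphi(2\sigma_0)$ is correct because $\varphi$ is flat.

*Suppose some $g_i$ has been created.* Let $j$ be the number of interactions $e_0e_1$ so far, and let $\varepsilon\le1$ be the number of interactions of $s^1$ with $e_0$ or $e_1$. Agents of label 0 enter the set $\{b,c,e_0,e_1\}$ only in pairs, from $s$, and never come back after leaving it. Hence $2j+\varepsilon\le2\lfloor x_0/2\rfloor$, and so
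$$j+\varepsilon\le\lfloor x_0/2\rfloor\le x_0-2.$$
For each $i$, at most $j+\varepsilon$ agents have ever been $g_i$. By Remark 1, there are at most $x_0-2$ leaders of each type.

If a leader is present, take one of the least type present. At least two agents of label 0 are not leaders of this type. Each of them is in the pool or can be converted to idle. We reach a running configuration.

If no leader is present, then some $g_i$ is. Indeed, the only other way to lose such a state is for $g_1$ to meet $s^1$. In that case $\varepsilon=0$, so a $g_0$ was created along with this $g_1$.

If some agent of label 0 is outside $\{g_0,g_1\}$, it is $h_i$ or can be converted to $h_i$, and it then makes $g_i$ a leader. Otherwise $x_0=2j$ and $s^1$ has not been used. If $x_1=1$, let $s^1$ meet $g_1$, which brings us back to the previous situation. If $x_1=0$, the configuration is terminal and its output $\varphi(2\sigma_0)$ is correct. ∎

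**Lemma 3.** *The game computes $\varphi$ on the inputs with $x_0,x_1\ge2$.*

*Proof.* Lemma 1 applies to $E^*$. We show that every execution can be extended to a running configuration of $E^*$, starting from whichever of the following stages it has reached.

*Stage 1: neither $k^0$ nor $k^1$ has been created.* All states are old, and there are $x_a\ge2$ agents of each label $a$.

Suppose a guest is present. If it is unmarked, it produces $k^0$ or $k^1$ on meeting another agent of its label. If it is marked, that other agent is, or can be turned into, its unmarked version.

Suppose next that both labels have a witness. From every witness, a path of best responses through witnesses leads to an outward witness or to a state $k^a$. Indeed, workers lead to $k^a$, ready leads to an outward task, and every other non-outward witness leads to a worker or to ready. By (C2), the two witnesses can follow such paths together until $k^a$ appears or one of them is outward. In the latter case their next interaction produces a guest.

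Finally, suppose that there is no guest and that label $a$ has no witness. Its agents are then in $s$ or $b$. Two agents in the same state can advance to the witness $c$. The only remaining case is that $x_a=2$ and the two agents are $s^a$ and $b^a$.

In this case one agent has stayed in $s^a$ throughout. So no $c^a$ or $e^a_i$ has appeared, and this agent has had no effect. Without it, the execution is an execution from an input with $x_a=1$. By the proof of Lemma 2, it can be extended until $E^{1-a}$ has an idle agent. If $b^a$ has become a guest, we are done. Otherwise apply (B4) to the idle agent and $s^a$, and advance $b^ab^a$ to $c^ac^a$. Now both labels have a witness.

*Stage 2: some $k^a$ has been created, but $nn'\to ff'$ has not occurred.* Either $k^0$ is present, or $k^1$ is present and can create it. Every agent of label 1 is $t$ or can be converted to $t$ by $k^0$. Two of them advance to $nn'$ and then to $ff'$.

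*Stage 3: $nn'\to ff'$ has occurred, but $E^*$ has no leader.* From (1), the numbers of agents satisfy
$$\#f=\#f'+\#w,\qquad \#f'+\#w+\#w'\ge1,\qquad \#k^0+\#v+\#w\ge1,$$
and $\#v+\#w$ never decreases.

- If $w$ is present, so is $f$, and $wf\to w'v\to L^*z$.
- If $w$ is absent and $f'$ is present, then $f$ is present, and $v$ is present or can be made from $k^0$. Then $f'v\to wz$ leads to the first case.
- If both are absent, then $w'$ is present. A $v$ was created together with it, so $v$ is still present, and $w'v\to L^*z$.

*Stage 4: $E^*$ has a leader.* At least two agents $z$ have been created. If the configuration is not running, each of them is still $z$ or is in the pool, by Remark 1. The leader makes the configuration running. ∎

## 5 Pavlovian Protocols for Monadic Predicates

We now use harsh states and second-best responses.

**Theorem 4.** *Every monadic predicate over two symbols is computed by a Pavlovian protocol.*

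The agents will guess the two counts, and the protocol will come to rest only on a correct guess.

### 5.1 The Game

Let $T$ and $m\ge2$ be as in Definition 1. Put $R=m^2+2$ and
$$H=T+2^RRm(R+m)+Rm^2+1.$$

A *plan* is either an integer $j$ with $0\le j<H$, or a vector $w\in\mathbb Z_m^R$ with $w_1=1$. The integer $j$ *fits* the count $j$. The vector $w$ fits the counts that are at least $H$ and congruent to $\sum_c w_c$.

A *guess* is a pair of plans $\gamma=(\gamma_0,\gamma_1)$. It is *mixed* if neither plan is the integer 0. The predicate is constant on the inputs that $\gamma$ fits, and we call this value the output of $\gamma$.

Each state has a label $a\in\{0,1\}$ and a *weight* in $\mathbb Z_m$. Some states also have a *color* in $\{1,\dots,R\}$. The states of label $a$ are the following.

- *Small states*, of weight 1. These are the *hub* $h=\iota(\sigma_a)$, a state $e$, states $q_i,r_i$ for $1\le i<H$, and *claims* $A(\gamma,i)$ where $\gamma_a$ is an integer and $1\le i\le\gamma_a$. Such a claim is a *closer* if $i=\gamma_a\ge2$.
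- *Idle* states $I(c,v)$ and *active* states $F(c,v,u,\pm)$, of color $c$ and weight $v$, where $u\in\mathbb Z_m$. For $c=1$ we allow only $u=v=1$.
- When $\gamma_a=w$ is a vector, claims $A(\gamma,c)$ of color $c$ and weight $w_c$, and a *blank* claim $A(\gamma,0)$ with weight 0 and no color.
- When $\gamma$ is mixed, a *pending* copy $\hat A(\gamma,i)$ of each colored claim and of each small claim with $i=1$. It has the same weight and color, but does not count as a claim.

Write $A^\circ(\gamma,i)$ for $\hat A(\gamma,i)$ if $\gamma$ is mixed, and for $A(\gamma,i)$ otherwise. A claim has the output of its guess, and the other outputs are irrelevant. Two claims are *compatible* if they have the same guess and, in addition, they differ in label, or differ in index, or are both blank.

The harsh states are $h$, the $q_i$, and the active states. All responses stay within the same label.

| State | Best responses |
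|---|---|
| $h$ | $h,e,q_1,r_1$, and $A(\gamma,1)$ for all mixed $\gamma$ with $\gamma_a=1$ |
| $q_i$ | $r_i$ |
| $r_i$ | $h,e$ |
| $e$, and small claims other than closers | $h$ |
| closer with guess $\gamma$ | $A^\circ(\gamma,1)$ |
| $\hat A(\gamma,i)$ | $A(\gamma,i)$ |
| idle states and claims of color $c$ and weight $v$ | all $F(c,v,\cdot,\cdot)$ |
| blanks | all $F(2,0,\cdot,\cdot)$ |
| $F(c,v,u,\pm)$ | $F(c,v,u,\mp)$ |

| State | Second-best responses |
|---|---|
| $q_i$ with $i<H-1$ | $q_{i+1},r_{i+1}$, and all small claims $A(\gamma,i+1)$ |
| $q_{H-1}$ | $I(1,1)$ |
| $F(c,v,u,+)$ | $I(c,u)$, and all $A^\circ(\gamma,c)$ of color $c$ and weight $u$ |
| $F(c,v,u,-)$ | all $I(c',2v-u)$ with $c'\le c+1$, and all blanks if $u=2v$ |

A mild state beats every state outside its set of best responses, with three exceptions:

1. A claim does not beat a compatible claim.
2. A pending state does not beat a pending state of the same label if their claims are compatible.
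3. Within one label, $e$ beats neither the closers nor the states $F(R,1,\cdot,\cdot)$, and $r_2$ does not beat the states $F(1,1,1,\cdot)$.

There are therefore four kinds of interaction.

- The pairs in exceptions 1 and 2 are *inert*.
- The pairs in exception 3 give *conversions* of $e$ or $r_2$.
- The pair $q_ir_i$ *fires*, giving $h$ or $e$ together with an element of $BR'(q_i)$. Two active states that differ only in sign also *fire*, giving a second-best response to each. We call these the first product (for $+$) and the second product (for $-$).
- Any other pair $pq$ *advances* to some $p'q'\in BR(p)\times BR(q)$. Every choice of $q'$ is possible unless $p\in BR(q)$. In that case $q'=p$ if $q$ is mild, and $q'$ is any best response other than $p$ if $q$ is a hub.

### 5.2 Correctness

Fix a label with count $x\ge1$. Its agents satisfy four invariants.

- **(I1)** There are $x$ of them, and their weights sum to $x$ modulo $m$.
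- **(I2)** The colors present form an initial segment of $\{1,\dots,R\}$, which never shrinks.
- **(I3)** If color $R$ is absent, some agent is $h$, $e$, $q_1$, $r_1$, or a small claim of index 1 or its pending copy.
- **(I4)** The pair $q_ir_i$ can fire only if $x\ge i+1$. Colors appear only if $x\ge H$.

The first three are read off the tables. For (I4), give $q_i,r_i$ level $i$ and all other uncolored states level 1. Until a color appears, at least $\min(i,x)$ agents have level at most $i$, for every $i$. Indeed, only a firing of $q_ir_i$ lowers this number, and it does so by one. By induction, at least $(i-1)+2$ agents have level at most $i$ just before that firing. This also proves (I4).

Call a configuration *final* if it consists of pairwise compatible claims. Nothing changes in a final configuration, so the next two lemmas prove Theorem 4.

**Lemma 4.** *The guess $\gamma$ of a reachable final configuration fits the input.*

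*Proof.* Let label $a$ have count $x\ge1$.

Suppose $\gamma_a$ is an integer $j$. The indices are distinct, so $x\le j$. By (I3), $A(\gamma,1)$ is present. If $j\ge2$, this claim descends from the closer $A(\gamma,j)$, which was created by firing $q_{j-1}r_{j-1}$. So $x\ge j$ by (I4).

Suppose $\gamma_a$ is a vector. By (I3) and (I2), every color is present, and by compatibility each is present once. The other agents are blank. So $\gamma_a$ fits $x$, by (I1) and (I4).

It remains to show that $\gamma$ is not mixed when only one label occurs. The last transition that changed the configuration produced two compatible claims. A conversion or a firing never results in two claims with a mixed guess. An advance yields such a claim only from a hub or a pending state. From a hub it yields a claim with $\gamma_a=1$, which is compatible with no claim of the same label. Two pending states of the same label advance only if their claims are incompatible. Hence $\gamma$ is not mixed. ∎

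**Lemma 5.** *Every reachable configuration can reach a final one.*

*Proof.* Call hubs and active states *drivers*. The *distance* of a state is the length of a shortest path of best responses to a driver. It is always finite.

*Step 1: make every agent a driver.* While there is no driver, perform non-inert interactions, choosing results of least distance. A firing gives a hub, a conversion removes an $e$, and an advance lowers the total distance. No $e$ is created unless a hub is too. So we reach either a driver or a configuration in which all pairs are inert.

Such a configuration is final, or consists of pending states of one label with compatible claims. The second case cannot occur: only a pair of closers can produce two pending states, and both then have index 1.

A driver can make any non-driver advance, or convert it to an active state, while remaining a driver. So unless we have already reached a final configuration, we can make all agents drivers.

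*Step 2: treat each label separately.* Let the label have count $x$. If $x=1$, its agent is a hub and we leave it.

From $i+1$ hubs, where $1\le i<H$, we can obtain any chosen element of $BR'(q_i)$, one state $h$ or $e$ of our choice, and $i-1$ hubs. For $i=1$, use $hh\to q_1r_1$ and fire. For $i>1$, use the case $i-1$ twice to obtain $q_i$ and $r_i$, and fire.

If $2\le x<H$, all agents are hubs. For any $\gamma$ with $\gamma_a=x$, we create $A(\gamma,x),A(\gamma,x-1),\dots,A(\gamma,2)$ in turn, leaving the last agent in $e$. The closer then converts it to $A^\circ(\gamma,1)$.

Now let $x\ge H$. If no agent is active, create $I(1,1)$ and advance it with a hub. By (I2), there is then an active agent of color 1. While two hubs remain, create $r_2$ and let this agent convert it. At most one hub is left.

Whenever more than $Rm^2$ agents are active, two of them share $(c,v,u)$. If their signs agree, a meeting with a third active agent either fires or leaves a pair that can fire. We always fire into idle states. In the end at most $Rm^2$ agents are active, and at least $2^RRm(R+m)$ are idle.

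Two equal idle agents can advance to opposite active states and fire. This gives the *move*
$$I(c,v)+I(c,v)\ \to^*\ I(c,u)+I(c',2v-u),\qquad c'\le c+1, \tag{2}$$
whenever these states exist. The second product may instead be a blank if $u=2v$.

By (2), $2k$ copies of an idle state of color $c<R$ yield $k$ copies of an idle state of color $c+1$. Likewise, $2k$ copies of an idle state of color $R$ yield $k$ copies of any idle state. By the pigeonhole principle, our idle agents can therefore supply $R+m$ copies of any idle state, as often as needed, while all staying idle.

For each remaining $F(c,v,u,\pm)$, supply $I(c,v)$. Their meeting yields an opposite pair, which we fire into idle states. If a hub remains, supply $I(R,1)$ and advance the two to $e$ and $F(R,1,\cdot,\cdot)$. Convert $e$ and fire. All $x$ agents are now idle. Finally, supply $R+m$ copies of $I(1,1)$.

A color with more than $m$ agents contains two of equal weight, and can be *swept* as follows. Apply (2) to these two, choosing as $u$ the weight of a third agent of this color, and sending the second product to another color. Repeat with the first product and that third agent, and so on until one agent is left. In the last move, $u$ is free if $c\ge2$.

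Let $u_1=1$, and let $u_2,\dots,u_{R-1}$ list every residue $m$ times. We proceed in three phases.

1. For $c=1,\dots,R-1$, sweep color $c$ into color $c+1$, leaving one agent of weight $u_c$. Each color has more than $m$ agents when its turn comes, and so does color $R$ at the end.
2. Reduce color $R$ to $m+1$ agents by moves that produce blanks.
3. Sweep color $R$. Send its $m$ second products to distinct colors $c\in\{2,\dots,R-1\}$, each with $u_c$ equal to the weight of the product. In each of these colors, apply one more move producing a blank.

There is now one agent of each color, and all other agents are blank. The weights define a plan $w$.

For any guess $\gamma$ with $\gamma_a=w$, we could have made the same moves with blanks $A(\gamma,0)$, and with $A^\circ(\gamma,c)$ as the first product of the last move of each color $c$. We do so. If $\gamma$ is mixed, then just before the very last firing, one of the two active agents meets the $R-1$ pending agents and turns them into claims. We choose the initial signs of this pair so that they are opposite afterwards.

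*Step 3: finish.* Let $\gamma$ consist of the plans obtained for the two labels, with plan 1 for a single agent and plan 0 for an absent label. Carry out Step 2 with this guess. If only one label occurs, the result is final. Otherwise each label has exactly one agent that is not a claim, and this agent is pending or a hub. These two agents meet and advance to the missing claims. ∎

## 6 Bounds on the Power of Pavlovian Protocols

In this section $\Sigma$ is arbitrary.

**Theorem 5.** *A predicate computed by a Pavlovian protocol is flat or ultimately periodic. A predicate computed by a mild game is flat.*

Fix a Pavlovian protocol that computes $\varphi$, and suppose that $\varphi(2n\sigma)$ is not constant in $n\ge1$. The following lemma gives the second statement.

**Lemma 6.** *There are a harsh state $q$ and a set $U\supseteq BR(q)$ of states such that $2\iota(\sigma)\to^*2q$, and $2p\to^*2q$ for all $p\in U$.*

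*Proof.* Draw an edge from $p$ to $p'$ whenever $pp\to p'p'$. Let $U$ be a terminal strongly connected component reachable from $\iota(\sigma)$. Then $2n\,\iota(\sigma)\to^*2n\,p$ for all $p\in U$ and $n\ge1$. Every $p\in U$ beats itself, since otherwise all the configurations $2n\,p$ would be terminal, with the same output. It follows that $BR(p)\subseteq U$ for all $p\in U$.

Suppose all states of $U$ are mild. Then configurations over $U$ stay over $U$. For $2n>|U|$, the input $2n\sigma$ reaches a stable configuration over $U$, in which two agents share a state. These two agents can visit all of $U$, so $\omega$ is constant on $U$. Then $\varphi(2n\sigma)$ is constant for all $n\ge1$, a contradiction. So $U$ contains a harsh state. ∎

The state $q$ forces every agent it meets to change. We show that this prevents the protocol from cancelling one input symbol against another.

Discard the states that occur in no reachable configuration. Inputs can be added together, so some input reaches a configuration with as many copies of every remaining state as we wish.

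The *effect* of a transition $pr\to p'r'$ is the vector $p'+r'-p-r$. Let $K\subseteq\mathbb Q^Q$ be the cone of nonnegative rational combinations of effects. Write $p\Rightarrow\mu$ if $\mu\ge0$ and $\mu-p\in K$. Such a vector $\mu$ has total mass 1. If $p\Rightarrow\mu$ and $s\Rightarrow\nu$, then
$$p\Rightarrow\mu+\mu(s)(\nu-s). \tag{3}$$

Say that $p$ *leads to* $s$ if $p\Rightarrow\mu$ for some $\mu$ with $\mu(s)>0$. This relation is reflexive, and it is transitive by (3). Call its terminal strongly connected components *classes*, and call the other states *transient*. For a vector $u$ and a set $S$ of states, put $u(S)=\sum_{s\in S}u(s)$.

**Lemma 7.** *If $S$ meets every class to which $p$ leads, then $p\Rightarrow\mu$ for some $\mu$ supported on $S$. In particular, $p\Rightarrow p'$ for any two states of the same class.*

*Proof.* The vectors $\mu$ with $p\Rightarrow\mu$ form a nonempty rational polytope. Take one that maximizes $\mu(S)$. If $\mu(s)>0$ for some $s\notin S$, then $s$ leads to a state of $S$, and (3) increases $\mu(S)$. ∎

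Let $t(u)=\sum_{p\text{ transient}}\max(0,-u(p))$. The next lemma says that a class can lose many agents only if many transient agents are used up.

**Lemma 8.** *There is a constant $\Gamma$ such that $u(S)\ge-\Gamma\,t(u)$ for every class $S$ and every $u\in K$.*

*Proof.* First let $S$ be a class that does not contain $q$, and let $p\in S$. We claim that $BR(p)\subseteq S$.

Every state of $U$ leads to $q$, so $p\notin U$. When $p$ meets $q$, the agent in state $p$ therefore moves to some $q'\in BR(q)\subseteq U$. Let $p^*$ be any possible new state of the other agent. Both $q'+p^*-q-p$ and $q-q'$ lie in $K$. Hence $p\Rightarrow p^*$, and $p^*\in S$.

In particular $p^*\ne q$, so $p$ beats $q$. If $q$ were in $BR(p)$, then $p$ would be harsh and $pp\to qq$ would be a transition. This is impossible since $q\notin S$. So $p^*$ ranges over all of $BR(p)$, which proves the claim.

It follows that no transition $pr\to p'r'$ with $p\in S$ lowers the number of agents in $S$:

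- If $r\in S$, then $p\Rightarrow\frac12(p'+r')$ by Lemma 7, so $p',r'\in S$.
- If $r\notin S$ and $r'=r$, then $p\Rightarrow p'$, so $p'\in S$.
- If $r\notin S$ and $r'\ne r$, then $r'\in BR(p)\subseteq S$.

Thus $u(S)\ge0$ for all $u\in K$.

Now let $S$ be a class containing $q$, if there is one. Suppose that $u\in K$ has $t(u)=0$ and $u(S)<0$. By Lemma 7, we can move mass inside each class without leaving $K$. Concentrate the total of each class on one of its states, using $q$ for $S$. The resulting vector is negative only at $q$. Dividing it by $|u(S)|$ gives $q\Rightarrow\mu$ with $\mu$ supported outside $S$, a contradiction. So $t(u)=0$ implies $u(S)\ge0$.

Cut $K$ into finitely many cones according to the signs of the transient coordinates. Each of these cones is finitely generated, and $t$ is linear on it. Each generator has $t(u)>0$ or $u(S)\ge0$. A large enough $\Gamma$ therefore works for all generators, and hence on $K$. ∎

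*Proof of Theorem 5.* We show that $\varphi$ is ultimately periodic.

The configurations that are not $o$-stable form an upward closed set, which has finitely many minimal elements by Dickson's lemma. So, as in [2, 3], there is $\kappa\ge1$ with the following property: an $o$-stable configuration stays $o$-stable when we add agents in states that already occur at least $\kappa$ times.

For each symbol $\rho$, we choose two kinds of vectors.

- A vector $\nu_\rho$ with $\iota(\rho)\Rightarrow\nu_\rho$ that is supported on the classes and gives positive mass to every class to which $\iota(\rho)$ leads. To obtain it, average one vector for each such class, and remove the transient mass using Lemma 7 and (3).
- For each set $V$ that meets all these classes, a vector $\mu_{\rho,V}$ supported on $V$ with $\iota(\rho)\Rightarrow\mu_{\rho,V}$.

There are finitely many chosen vectors. Take $m\ge1$ such that $m(\mu-\iota(\rho))$ is a sum of effects whenever $\mu$ is chosen for $\rho$. Take an input $z_0$ reaching a configuration $Z$ with enough copies of every state to perform any one of these sums of transitions. Then, for each such $\mu$,
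$$Z+m\,\iota(\rho)\ \to^*\ Z+m\mu. \tag{4}$$

Let $z$ be an input whose coordinates are all large. Write $z=z_0+mk+r$, where the coordinates of $r$ lie in $[0,m)$. By (4),
$$\iota(z)\ \to^*\ C_0=Z+\iota(r)+m\sum_\rho k(\rho)\,\nu_\rho .$$
Let $C$ be a $\varphi(z)$-stable configuration reachable from $C_0$. Then $C-C_0\in K$, and $C_0$ has at most $|Z|+m|\Sigma|$ transient agents. By Lemma 8, for every class $S$ and every symbol $\rho$,
$$C(S)\ \ge\ m\,k(\rho)\,\nu_\rho(S)-\Gamma\,(|Z|+m|\Sigma|).$$

So there is a bound $T$ such that, if all coordinates of $z$ are at least $T$, the set $V=\{p: C(p)\ge\kappa\}$ meets every class to which some $\iota(\rho)$ leads. Since $C_0\ge Z$, relation (4) gives, for each $\rho$,
$$\iota(z+m\rho)\ \to^*\ C_0+m\,\iota(\rho)\ \to^*\ C_0+m\mu_{\rho,V}\ \to^*\ C+m\mu_{\rho,V}.$$
The last configuration is $\varphi(z)$-stable, by the choice of $\kappa$. Hence $\varphi(z+m\rho)=\varphi(z)$. ∎

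## 7 The Power of Symmetric Games

**Theorem 6.** *Let $\varphi$ be a predicate over two input symbols.*

1. *It is computed by a Pavlovian protocol if and only if it is monadic, or it is semilinear and flat.*
2. *It is computed by a mild game if and only if it is semilinear and flat.*

*Proof.* The conditions are sufficient by Theorems 3 and 4. For necessity, by Theorems 1 and 5, it is enough to show that a semilinear, ultimately periodic predicate $\varphi(x,y)$ is monadic.

For $y\ge T$, it is periodic in $x$ from $T$ on, with period $m$. For each of the finitely many $y<T$, it is a semilinear predicate of $x$, and hence eventually periodic in $x$. The same holds with $x$ and $y$ exchanged. Take a common multiple of the periods and the largest of the thresholds. ∎

**Corollary 1.** *Over any alphabet with at least two symbols, every semilinear predicate is computed by a mild game on all inputs in which every symbol occurs.*

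*Proof.* For three or more symbols, use Theorem 2. For two symbols, set the predicate to 0 on the inputs that contain only one symbol, and use Theorem 3. ∎

**Corollary 2.** *Consider two input symbols, with counts $x$ and $y$.*

1. *Pavlovian protocols compute $[x\ge k]$, $[x\equiv r \bmod m]$, and all Boolean combinations of homogeneous inequalities $[ax\ge by]$ with integer coefficients.*
2. *For an integer $c$, a Pavlovian protocol computes $[x-y\ge c]$ if and only if $-1\le c\le2$.*
3. *The predicates computed by mild games are closed under Boolean operations. Those computed by Pavlovian protocols are not closed under conjunction.*

*Proof.* In the first item, the first two families are monadic and the third is flat.

The predicate $[x-y\ge c]$ is never monadic. It is constant on the inputs $(2n,0)$ exactly when $c\le2$, and on the inputs $(0,2n)$ exactly when $c\ge-1$.

Boolean operations preserve flatness and semilinearity. Finally, $[x\ge y]$ is flat and $[x\ge3]$ is monadic, but their conjunction is neither. ∎
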